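\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\SetKwInput{KwHyper}{Hyperparameter}
\newcommand{\SM}{\textup{\textsc{SoftModes}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clustering Categorical Data from Any Seeds:\\ Global Convergence of Soft Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means and $k$-modes algorithms can get stuck in bad local minima even when the clusters are well separated. We show that rounding the centers at random can remove this obstacle. We give an explicit rounding function for the soft rounding $k$-modes algorithm (\SM), along with a simple rule for nearly empty clusters. The resulting algorithm exactly recovers every sufficiently separated mixture of $k$ product distributions, using exactly $k$ centers and starting from arbitrary seeds. The number of iterations is polynomial in the inverses of the separation and of the smallest class weight, and does not depend on the number of points or features. We also answer a question of Gavva, Karthik C.\ S., and Punna on the corrupted codewords model. In high dimension, $k$-means with $k$-means++ seeding permanently misclassifies a constant fraction of the points, while their original algorithm \SM$(1)$ reaches the planted clustering in polynomial time.
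\end{abstract}

\section{Introduction}

The most widely used clustering algorithms alternate between two steps: assign each point to its nearest center, and recompute each center from the points assigned to it. Recomputing by the mean gives $k$-means \cite{Llo82}. Recomputing by the coordinatewise plurality gives $k$-modes \cite{Hua98}, the standard tool for categorical data. Both depend heavily on their seeds. In a typical bad outcome, two centers share one true class while another center serves two classes, and further iterations change nothing \cite{QZC20}.

Gavva, Karthik C.\ S., and Punna \cite{GKP22} proposed a randomized update. Their algorithm \SM\ passes the symbol frequencies of a cluster through a \emph{rounding function}, and samples each coordinate of the new center from the resulting distribution. In \SM$(t)$, a symbol is chosen with probability proportional to the $t^{\text{th}}$ power of its frequency. Their analysis concerns a block model with two symmetric clusters. Their experiments show gains well beyond that model, and they suggest an explanation: the randomness lets the algorithm leave bad local minima.

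In this paper we ask how far that explanation can be taken. Is there a rounding function that leaves \emph{every} bad configuration quickly, yet stays at the correct one? We study this in the \emph{latent class model}, the standard generative model for categorical data. There are $n$ points with $d$ features, divided into $k$ classes, and each class has its own arbitrary product distribution. Each class holds at least a $w$ fraction of the points. The marginals of any two classes are at squared distance at least $\gamma$, on average over the features. Nothing else is assumed about how the classes are arranged.

Our main result is a positive answer. We add to the alphabet a blank symbol that occurs in no data point, and we round a frequency vector by moving it radially onto a small sphere inside the simplex. We call this \emph{spherical rounding}. A center whose cluster is nearly empty rounds the frequencies of a random other cluster.

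\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
In the latent class model over a fixed alphabet, suppose that $d/\log n$ and $n/\sqrt d$ are at least $\mathrm{poly}(1/w\gamma)$. Then, from any $k$ seeds, \SM\ with spherical rounding classifies every point correctly after $\mathrm{poly}(1/w\gamma)$ iterations, with high probability.
\end{theorem}

For classes of comparable size and constant separation, this is $\mathrm{poly}(k)$ iterations. The guarantee is for the last iterate. The algorithm never evaluates an objective, never compares two centers, and has no cooling schedule.

The proof rests on three observations. First, a rounding function can be read as a scoring rule, where the score is the chance that a point agrees with the center. With the blank symbol, spherical rounding is a \emph{strictly proper} rule, and this gives the iteration a potential function. Second, a surplus center cannot survive for long. With inverse polynomial probability it draws a few too many blanks, which moves it away from all points at once, and it loses nearly all of its cluster. Third, two independent roundings of a center that serves two classes pull apart and raise the potential. The potential is bounded, so this cannot go on for long. Neither the blank nor the rounding is dispensable (Remarks~\ref{rem:blank} and~\ref{rem:fixed}).

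Our second result concerns the original power rounding. In the \emph{corrupted codewords model} of \cite{GKP22}, each class consists of noisy copies of a random binary string. Proving that \SM\ outperforms $k$-means in this model was left open there. We prove it with the same seeding, and the same rule for empty clusters, in both algorithms.

\begin{theorem}[Informal statement of Theorem~\ref{thm:ccm}]
In the corrupted codewords model with any noise rate in $(0,1/2)$, large $k$, and high dimension, $k$-means with $k$-means++ seeding misclassifies a constant fraction of the points forever, with probability $1-e^{-\Omega(k)}$. With high probability, \SM$(1)$ misclassifies no point after $\mathrm{poly}(n)$ iterations.
\end{theorem}

\subsection{Related Works}

For general $k$, the usual recovery guarantees for Lloyd's algorithm assume good seeds, often found by a spectral method \cite{KK10,LZ16}. Some such assumption is needed, since Lloyd's algorithm and EM have bad local optima already for three well-separated components \cite{JZB16,QZC20}. The failure of $k$-means++ on specially arranged balls is shown in \cite{ABC15}, and a different failure, in the high-noise regime, in \cite{LSC26}. Our lower bound holds for randomly placed classes and for arbitrarily small constant noise.

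Two lines of work obtain global guarantees. The first starts from order $k\log k$ centers sampled from the data, so that every class is hit. This is done for Gaussian mixtures by Dasgupta and Schulman \cite{DS07}, who then prune, and by Zhou, Xu, Fazel, and Du \cite{ZXFD25} for gradient EM. The second repairs local minima explicitly. The closest result to ours is that of Hong, Qian, Chen, and Zhang \cite{HQCZ22}. They detect a cluster to split and a pair to merge, rerun Lloyd's algorithm, and test whether the objective improved. They prove recovery for equal balls whose centers are at least $30$ radii apart. Our algorithm has no detection or acceptance step, and our class means may be much closer to each other than to their own points. We know of no earlier polynomial bound from arbitrary seeds, with exactly $k$ centers, for an iteration of this kind.

Several ingredients are classical. Perturbing centers to escape local minima appears in vector quantizer design \cite{ZVG92}, as does creating a center by splitting another \cite{LBG80}. Discarding ``starved'' clusters is from \cite{DS07}. Spherical rounding is a recentered form of the spherical scoring rule (see \cite{GR07}), and the way we derive a potential from it follows Bregman clustering \cite{BMDG05}.

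Finally, specialized algorithms learn mixtures of product distributions under much smaller separation than ours \cite{CR08,KK10}. Our results are about what the alternating iteration achieves on its own.

\section{Spherical Rounding $k$-modes Algorithm}\label{sec:alg}

In this section, we define the rounding function and the algorithm.

\paragraph{Notation.} The data points lie in $\Sigma^d$, where $|\Sigma|=\sigma\ge2$, and are counted with multiplicity. Centers may also use a blank symbol $\bot\notin\Sigma$. Let $s=\sigma+1$. We identify a string with its one-hot encoding in $\mathbb R^{sd}$, so that the Hamming distance between $x$ and $c$ is $d-\ip xc$. For $v\in\mathbb R^{sd}$, we write $v_i\in\mathbb R^s$ for the block of feature $i$. The norm $\|\cdot\|$ is Euclidean.

A \emph{profile} is a vector in $\mathbb R^{sd}$ each of whose blocks is a probability distribution with no mass on $\bot$. The mean $\bar S$ of a set $S$ of data points is a profile. Profiles have norm at most $\sqrt d$, and any two are within distance $\sqrt{2d}$.

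\paragraph{Spherical rounding.} Following \cite{GKP22}, a rounding function is a map from the probability simplex to itself that preserves the order of the coordinates. Let $u=(1/s,\dots,1/s)$. Spherical rounding is given by $\rho(u)=u$ and
\[
\rho(p)=u+\frac1{2s}\cdot\frac{p-u}{\|p-u\|}\qquad(p\ne u).
\]
This is a rounding function, and all entries of $\rho(p)$ lie in $[\frac1{2s},\frac12]$. We apply $\rho$ to profiles block by block. To \emph{round} a profile $m$ is to sample a string $c$ with independent coordinates $c_i\sim\rho(m_i)$. Thus $\E\ip xc=\ip x{\rho(m)}$.

\begin{lemma}\label{lem:proper}
Let $\kappa=1/(16s^4)$. For all profiles $p$ and $m$,
\[
\|\rho(p)-\rho(m)\|\le\|p-m\|\qquad\text{and}\qquad \ip p{\rho(p)-\rho(m)}\ge\kappa\|p-m\|^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat one block. Write $p-u=\lambda\hat p$ and $m-u=\lambda'\hat m$ with unit vectors $\hat p,\hat m$. The blank coordinate of both $p-u$ and $m-u$ is $-1/s$, and $\lambda,\lambda'\in[1/s,1]$. The first claim follows from $\|\hat p-\hat m\|\le2\|p-m\|/\lambda\le 2s\|p-m\|$.

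Comparing blank coordinates gives $|\lambda-\lambda'|\le|1/\lambda-1/\lambda'|\le s\|\hat p-\hat m\|$. Hence $\|p-m\|\le\lambda\|\hat p-\hat m\|+|\lambda-\lambda'|\le2s\|\hat p-\hat m\|$. Since $\hat p$ and $\hat m$ are orthogonal to $u$,
\[
\ip p{\rho(p)-\rho(m)}=\frac\lambda{2s}\bigl(1-\ip{\hat p}{\hat m}\bigr)=\frac\lambda{4s}\|\hat p-\hat m\|^2\ge\kappa\|p-m\|^2.\qedhere
\]
\end{proof}

\paragraph{Starved clusters.} The algorithm of \cite{GKP22} does not specify how to treat an empty cluster. We fix a threshold $0<\alpha<1/k$ and call a cluster \emph{starved} if it has fewer than $\alpha n$ points. A starved cluster borrows the mean of a random cluster that is not starved. Algorithm~\ref{alg} is \SM\ with spherical rounding and this one added rule, run for a prescribed number of iterations. For a fixed alphabet, an iteration takes $O(ndk)$ time.

\begin{algorithm}[!ht]
\DontPrintSemicolon
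\KwInput{$n$ points in $\Sigma^d$, seeds $c_1,\dots,c_k$, number of iterations $r$}
\KwOutput{Partition $P_1,\dots,P_k$ of the points}
\KwHyper{Threshold $\alpha$}
\For{$r$ iterations}{
Form $P_1,\dots,P_k$ by sending each point to a nearest center in Hamming distance (ties broken at random)\;
\For{each $j\in[k]$, independently}{
\lIf{$|P_j|\ge\alpha n$}{$m_j\gets\bar P_j$}
\lElse{$m_j\gets\bar P_l$ for a uniformly random $l$ with $|P_l|\ge\alpha n$}
$c_j\gets$ a rounding of $m_j$\;
}}
Output $P_1,\dots,P_k$\;
\caption{\SM\ with Spherical Rounding}\label{alg}
\end{algorithm}

\begin{remark}\label{rem:blank}
No rounding function over $\Sigma$ alone can recover all separated mixtures. Take $k=2$ and let one class be uniform on $\Sigma^d$. For any $c,c'\in\Sigma^d$, exchanging the symbols $c_i$ and $c_i'$ in every feature $i$ preserves the uniform distribution and exchanges the distances to $c$ and $c'$. If the class has many more than $d$ points, a union bound over all pairs $c,c'$ shows that every choice of centers cuts it almost in half.
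\end{remark}

\section{Theoretical Performance of \SM\ in the Latent Class Model}\label{sec:main}

In this section, we prove that Algorithm~\ref{alg} converges from all seeds. In the latent class model, the $n$ points are divided into classes $C_1,\dots,C_k$, with $k\ge2$, and class $a$ has a profile $\mu_a$. Feature $i$ of a point in $C_a$ is drawn from $(\mu_a)_i$, independently over all points and features. We assume that
\[
|C_a|\ge wn\qquad\text{and}\qquad\|\mu_a-\mu_b\|^2\ge\gamma d\quad\text{for all }a\ne b,
\]
where $w>0$ and $\gamma\in(0,1]$. A partition is \emph{planted} if it equals $C_1,\dots,C_k$ up to relabeling.

\begin{theorem}\label{thm:main}
For every $\sigma\ge2$ there is a constant $K$ for which the following holds. Suppose that
\[
\alpha\le(w\gamma)^K,\qquad d\ge\alpha^{-K}\log n,\qquad n\ge\alpha^{-K}\sqrt d .
\]
Then with probability at least $1-1/n$ over the data, for all seeds and all $r\ge1$,
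\[
\Pr[\text{the output of Algorithm~\ref{alg} after $r$ iterations is not planted}]\le2^{1-\alpha^Kr}+e^{-\alpha d}.
\]
\end{theorem}

Let $\zeta=w\gamma$, so that $\zeta\le1/2$ and $k\le1/\zeta$. In this section, implied constants and the constants $K_1,K_2$ depend only on $\sigma$. The constant $K$ is chosen last, and inequalities between the parameters are asserted for $K$ large enough.

We use two standard facts. Hoeffding's inequality states that a sum of independent terms, lying in intervals of lengths $b_i$, exceeds its mean by $y$ or more with probability at most $\exp(-2y^2/\sum b_i^2)$. The Berry--Esseen theorem implies that the distribution function of a sum of independent Bernoulli variables with total variance $V$ is uniformly within $O(V^{-1/2})$ of the Gaussian one with the same mean and variance.

\subsection{Regularity of the Data}

For $x\in C_a$ let $\xi_x=x-\mu_a$. Call a profile \emph{admissible} if it is the mean of at least $\alpha n$ data points. Every profile that Algorithm~\ref{alg} rounds is admissible. Let $B_\delta=3\sqrt{d\log(1/\delta)}$.

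\begin{lemma}\label{lem:data}
With probability at least $1-1/n$, all of the following hold.
\begin{enumerate}
\item[(a)] For every $v$, we have $\sum_x\ip{\xi_x}v^2\le O(n+d)\|v\|^2\le\alpha^3nd\|v\|^2$.
\item[(b)] For every admissible $m$ and $\delta\in\{\alpha^2,\zeta^4\}$, at most $\delta n$ points have $|\ip{\xi_x}{\rho(m)}|>B_\delta$.
\item[(c)] For all $a\ne b$ and $x\in C_a$, we have $\ip x{\rho(\mu_a)-\rho(\mu_b)}\ge\frac34\kappa\gamma d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix unit vectors $y\in\mathbb R^n$ and $v\in\mathbb R^{sd}$. Then $\sum_xy_x\ip{\xi_x}v$ is a sum of independent centered terms indexed by pairs $(x,i)$, lying in intervals of lengths $\sqrt2|y_x|\|v_i\|$. It exceeds $2\sqrt{n+sd}$ with probability at most $e^{-4(n+sd)}$. Take a union bound over $\frac14$-nets of the two unit spheres, of sizes at most $9^n$ and $9^{sd}$. Except with probability $e^{-n}$, the matrix with rows $\xi_x$ then has operator norm at most $4\sqrt{n+sd}$.

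By Cauchy--Schwarz, (a) implies that for every set $S$ of at least $\alpha n$ points,
\begin{equation}\label{eq:mean}
\Bigl\|\frac1{|S|}\sum_{x\in S}\xi_x\Bigr\|^2\le O\Bigl(\frac{n+d}{\alpha n}\Bigr)\le\alpha^2d .
\end{equation}

(b) Let $\mathcal N$ be the set of convex combinations of $\mu_1,\dots,\mu_k$ whose coefficients are multiples of $1/d$. Then $|\mathcal N|\le(d+1)^k\le e^{k\sqrt d}$, and every convex combination is within distance $k/\sqrt d\le1$ of $\mathcal N$. For fixed $m'\in\mathcal N$, the events $|\ip{\xi_x}{\rho(m')}|>\frac23B_\delta$ are independent, and each has probability at most $2\delta^8\le\delta/4$. So at most $\delta n/2$ of them occur, except with probability $e^{-\delta^2n/8}$. As $k\sqrt d\le\alpha^{K-1}n$, this holds for all $m'\in\mathcal N$ and both values of $\delta$, except with probability $1/(3n)$.

By \eqref{eq:mean}, each admissible $m$ has some $m'\in\mathcal N$ with $\|m-m'\|^2=O((n+d)/(\alpha n))$. By (a) and Lemma~\ref{lem:proper}, the number of points with $|\ip{\xi_x}{\rho(m)-\rho(m')}|>\sqrt d$ is at most
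\[
O\Bigl(\frac{(n+d)^2}{\alpha nd}\Bigr)=O\Bigl(\frac1{\alpha d}+\frac d{\alpha n^2}\Bigr)\,n\le\frac{\delta n}2 .
\]
Since $\sqrt d\le B_\delta/3$, this proves (b).

(c) The expectation is at least $\kappa\gamma d$ by Lemma~\ref{lem:proper}. By Hoeffding's inequality, (c) fails with probability at most $nke^{-\kappa^2\gamma^2d/8}\le1/(3n)$.
\end{proof}

From now on we fix data satisfying Lemma~\ref{lem:data}. The successive partitions of the algorithm form a Markov chain. We write one step of it as follows: the partition $P$ gives profiles $m_1,\dots,m_k$, these are rounded to centers $c_1,\dots,c_k$, and the centers give the next partition $P'$. We let $f_j(a)=\ip{\mu_a}{\rho(m_j)}$.

Call a partition \emph{nearly planted} if, after relabeling, fewer than $\alpha n$ points are in the wrong cluster.

\begin{lemma}\label{lem:finish}
If $P$ is nearly planted, then $P'$ is planted except with probability $\varepsilon_0:=nke^{-\kappa^2\gamma^2d/4}$.
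\end{lemma}
\begin{proof}
After relabeling, $|P_a|\ge wn/2$ for every $a$, so no cluster is starved. By \eqref{eq:mean},
\[
\|m_a-\mu_a\|\le\alpha\sqrt d+(2\alpha/w)\sqrt{2d}\le\kappa\gamma\sqrt d/8 .
\]
Since $\|x\|=\sqrt d$, Lemmas~\ref{lem:proper} and~\ref{lem:data}(c) give $\E\ip x{c_a-c_b}\ge\kappa\gamma d/2$ for all $x\in C_a$ and $b\ne a$. Apply Hoeffding's inequality and a union bound.
\end{proof}

\subsection{Surplus Centers Starve}

Given the profiles, $\ip x{c_j}$ is a sum of $d$ independent Bernoulli variables. So for $\delta\le1/2$,
\begin{equation}\label{eq:hoef}
\Pr\bigl[\,|\ip x{c_j}-\E\ip x{c_j}|>B_\delta\bigr]\le\delta .
\end{equation}

We will compare the true law of the centers with a slightly biased one. Let $h\in\mathbb R^{sd}$ vanish on the blank coordinates and satisfy $\|h\|_\infty\le1/(4s^2)$. To \emph{tilt $c_j$ by $h$} is to add $h_i(z)$ to the probability of each symbol $z\in\Sigma$ in feature $i$, and to let the probability of $\bot$ absorb the difference. The result is again a product distribution, so \eqref{eq:hoef} still holds. For every data point $x$, the tilt adds $\ip xh$ to $\E\ip x{c_j}$.

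All entries of $\rho(m_j)$ are at least $1/(2s)$, so the $\chi^2$-divergence in feature $i$ is at most $2s(1+\sigma)\|h_i\|^2=2s^2\|h_i\|^2$. The likelihood ratio therefore has second moment at most $e^{2s^2\|h\|^2}$. By Cauchy--Schwarz, every function $Y$ of $P'$ satisfies
\begin{equation}\label{eq:tilt}
(\E_hY)^2\le e^{2s^2\|h\|^2}\,\E[Y^2],
\end{equation}
where the subscript $h$ denotes the tilted law.

\begin{lemma}\label{lem:starve}
For every $P$, with probability at least $\alpha^{K_1}$, the partition $P'$ is nearly planted or has a starved cluster.
\end{lemma}
\begin{proof}
Condition on the profiles and let $B=B_{\alpha^2}$. Call $x\in C_a$ \emph{typical} if for every $j$ we have $|\ip{\xi_x}{\rho(m_j)}|\le B$ and $\ip x{c_j}$ is within $B$ of its expectation. By Lemma~\ref{lem:data}(b) and \eqref{eq:hoef}, the expected number of atypical points is at most $2k\alpha^2n$. So with probability at least $1/2$ there are fewer than $\alpha n$ of them. The same is true under a tilt, with the tilted expectations. We distinguish two cases.

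\smallskip
\emph{Case 1: For every $j$ there is a class $a$ with $f_j(a)>f_l(a)+4B$ for all $l\ne j$.} Different centers have different such classes, so this matches the $k$ centers with the $k$ classes. Every typical point goes to the center matched with its class. Hence $P'$ is nearly planted with probability at least $1/2$.

\smallskip
\emph{Case 2: There is a $j$ such that every class $a$ has some $l\ne j$ with $f_l(a)\ge f_j(a)-4B$.} Tilt $c_j$ by the vector $h$ whose non-blank entries all equal $-9B/d$. Then $\ip xh=-9B$ for every data point $x$. A typical $x\in C_a$ now has
\[
\ip x{c_j}\le f_j(a)-7B<f_l(a)-2B\le\ip x{c_l}.
\]
So under the tilt, $P'_j$ is starved with probability at least $1/2$. We have $\|h\|^2=81\sigma B^2/d=O(\log(1/\alpha))$. Applying \eqref{eq:tilt} to the indicator of this event shows that its true probability is at least $\alpha^{K_1}$ for a suitable $K_1$.
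\end{proof}

\subsection{Starvation Raises a Potential}

Define the potential and the movement of a step by
\[
\Phi(P)=\frac1{nd}\sum_j\sum_{x\in P_j}\ip x{\rho(\bar P_j)}\in[0,1],\qquad M=\frac1{nd}\sum_j|P'_j|\,\|\bar P'_j-m_j\|^2,
\]
where empty clusters contribute zero. Let $I(P)$ be $1$ if $P$ has a starved cluster, and $0$ otherwise.

\begin{lemma}\label{lem:drift}
For every $P$, we have $\E\,\Phi(P')\ge\Phi(P)+\kappa\,\E M-\sqrt{k/d}-k\alpha I(P)$.
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:proper} to each pair $\bar P'_j,m_j$ gives
\[
\Phi(P')\ge\kappa M+\frac1{nd}\sum_j\sum_{x\in P'_j}\ip x{\rho(m_j)}.
\]
Let $D_x=\max_j|\ip x{c_j-\rho(m_j)}|$. Summing variances gives $\E D_x\le\sqrt{kd}/2$. Suppose that $x\in P_l\cap P'_j$, so that $\ip x{c_j}\ge\ip x{c_l}$. If $P_l$ is not starved, then $m_l=\bar P_l$, and hence $\ip x{\rho(m_j)}\ge\ip x{\rho(\bar P_l)}-2D_x$. At most $k\alpha n$ points lie in starved clusters, and each contributes at most $1/n$ to $\Phi(P)$.
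\end{proof}

The next lemma is the main step. The difficulty is that a borrowed center may compete with many other centers, for points of many classes. We handle this with a tilt under which every point moves one statistic in the same direction, whatever the other centers do.

\begin{lemma}\label{lem:split}
If $P$ has a starved cluster, then $\E M\ge\zeta^{K_2}$.
\end{lemma}
\begin{proof}
Let $P_{j^*}$ be starved. For each class $a$, choose a non-starved cluster $j$ maximizing $\ip{\mu_a}{\rho(\bar P_j)}$. There are at most $k-1$ choices, so two classes choose the same $j$. Let $m=\bar P_j$. By the triangle inequality, one of the two classes, say $a$, satisfies
\[
\|v\|^2\ge\gamma d/4,\qquad\text{where }v=\mu_a-m .
\]
With probability at least $1/k\ge\zeta$ we have $m_{j^*}=m$. Condition on any choice of profiles for which this happens. Since $M\ge0$, it suffices to bound $\E M$ under this conditioning. Every $m_l$ is the mean of a non-starved cluster, so $f_l(a)\le f_j(a)$ for all $l$.

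Define
\[
\ell(x)=\frac{\ip{x-m}v}d\in[-2,2],\qquad Y=\frac1n\sum_{x\in P'_{j^*}}\ell(x).
\]
By Cauchy--Schwarz and $\|v\|^2\le2d$, we have $Y^2\le2M$. Tilt $c_{j^*}$ by $h_i(z)=(v_i(z)-\ip{m_i}{v_i})/\sqrt d$ for $z\in\Sigma$, where $m_i$ here is the $i^{\text{th}}$ block of $m$. Then $\|h\|_\infty\le2/\sqrt d$, $\|h\|^2\le4\sigma$, and $\ip xh=\sqrt d\,\ell(x)$. By \eqref{eq:tilt},
\begin{equation}\label{eq:upper}
\E_hY-\E Y\le O\bigl(\sqrt{\E M}\bigr).
\end{equation}

We now bound the left side from below. Let $R_x=\max_{l\ne j^*}\ip x{c_l}-\ip x{\rho(m)}$. This is independent of $c_{j^*}$, and its law is unaffected by the tilt. Let $\nu_x^2\in[\frac d{4s},\frac d4]$ be the untilted variance of $\ip x{c_{j^*}}$. The tilt changes this variance by at most $2\sqrt d$, that is, by a factor $1+O(d^{-1/2})$. Let $\Psi$ be the upper tail function of the standard Gaussian. Conditioning on $R_x$ and applying the Berry--Esseen theorem under both laws, we get
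\[
\Pr\nolimits_h[x\in P'_{j^*}]-\Pr[x\in P'_{j^*}]=\Delta_x+O(d^{-1/2}),
\]
however ties are broken, where
\[
\Delta_x=\E\Bigl[\Psi\Bigl(\frac{R_x-\sqrt d\,\ell(x)}{\nu_x}\Bigr)-\Psi\Bigl(\frac{R_x}{\nu_x}\Bigr)\Bigr].
\]
Therefore
\begin{equation}\label{eq:lower}
\E_hY-\E Y\ge\frac1n\sum_x\ell(x)\Delta_x-O(d^{-1/2}).
\end{equation}
Since $\Psi$ is decreasing, every term $\ell(x)\Delta_x$ is nonnegative. It remains to find many terms that are not small.

Let $B=B_{\zeta^4}$. Call $x\in C_a$ \emph{good} if $|\ip{\xi_x}{\rho(m_l)}|\le B$ for all $l$ and $|\ip{\xi_x}v|\le\|v\|^2/2$. By Lemma~\ref{lem:data}(b), the first condition excludes at most $k\zeta^4n\le wn/4$ points. By Lemma~\ref{lem:data}(a), the second excludes at most $16\alpha^3n/\gamma\le wn/4$ points. So at least $wn/2$ points are good.

Let $x$ be good. Then $\ell(x)=(\|v\|^2+\ip{\xi_x}v)/d\ge\gamma/8$. By \eqref{eq:hoef}, with probability at least $1-k\zeta^4\ge1/2$, every $\ip x{c_l}$ with $l\ne j^*$ is within $B$ of its mean. In that event $R_x\ge-B$, because $m_j=m$, and $R_x\le3B$, because $f_l(a)\le f_j(a)$ for all $l$. The two arguments of $\Psi$ then differ by at least $\gamma/4$, and both are $O(\sqrt{\log(1/\zeta)})$ in absolute value. The Gaussian density between them is thus at least $\zeta^{O(1)}$, and so $\Delta_x\ge\zeta^{O(1)}$.

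It follows that the right side of \eqref{eq:lower} is at least $\zeta^{O(1)}-O(d^{-1/2})$. The exponent does not depend on $K$, so for large $K$ the error is at most half of the first term. Comparing with \eqref{eq:upper} proves the lemma.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $K$ we have $\kappa\zeta^{K_2}-k\alpha\ge\alpha$. Lemmas~\ref{lem:drift} and~\ref{lem:split} then give, for every $P$,
\begin{equation}\label{eq:drift}
\E\,\Phi(P')-\Phi(P)\ge\alpha I(P)-\sqrt{k/d}.
\end{equation}
Let $T=1+\lceil12\alpha^{-K_1-1}\rceil$. For large $K$, we have $T\le\alpha^{-K}$ and $T\le\sqrt{d/k}$. Run the chain $P^0,P^1,\dots$ from an arbitrary partition. Summing \eqref{eq:drift} over $T$ steps and using $0\le\Phi\le1$ gives
\[
\sum_{r=0}^{T-1}\E\,I(P^r)\le2/\alpha .
\]
Let $\tau$ be the first time at which the partition is nearly planted. For $1\le r<T$, Lemma~\ref{lem:starve} gives
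\[
\E\,I(P^r)+\Pr[\tau=r]\ge\alpha^{K_1}\Pr[\tau\ge r]\ge\alpha^{K_1}\Pr[\tau\ge T].
\]
Summing over $r$, we find $(T-1)\alpha^{K_1}\Pr[\tau\ge T]\le2/\alpha+1$, and hence $\Pr[\tau\ge T]\le1/4$. By Lemma~\ref{lem:finish}, $P^T$ is planted with probability at least $3/4-T\varepsilon_0\ge1/2$. If $P^0$ is planted, this probability is at least $1-T\varepsilon_0$.

Let $e_r$ be the probability that the output after $r$ iterations is not planted. We have shown that $e_{r+T}\le e_r/2+T\varepsilon_0$ for all $r\ge1$. Therefore
\[
e_r\le2^{-\lfloor(r-1)/T\rfloor}+2T\varepsilon_0\le2^{1-\alpha^Kr}+e^{-\alpha d}.\qedhere
\]
\end{proof}

\begin{remark}
The algorithm need not know $w$ or $\gamma$. If any threshold satisfies the hypotheses of Theorem~\ref{thm:main}, then so does $\alpha=\max\{(\log n)/d,\sqrt d/n\}^{1/K}$.

The theorem applies to each generative model of \cite{GKP22}. In their Boolean block model, a point of class $a$ has a $1$ in a feature of block $D_j$ with probability $P(a,j)$. Here $\|\mu_a-\mu_b\|^2=2\sum_j|D_j|(P(a,j)-P(b,j))^2$. So for blocks of comparable size, every fixed matrix with distinct rows is covered, with no sparsity assumption. In the corrupted codewords model, defined next, one may take $\gamma=(1-2\varepsilon)^2/2$ with high probability. In its noisy variant, the uniformly random points form one more class.
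\end{remark}

\section{Theoretical Performance of $k$-means and \SM$(1)$ in the Corrupted Codewords Model}\label{sec:ccm}

In this section, we separate the original algorithm \SM$(1)$ from $k$-means. We write binary strings as vectors in $\{\pm1\}^d$. The model draws independent uniform codewords $z_1,\dots,z_k$. Class $C_a$ consists of $n/k$ copies of $z_a$, with each coordinate of each copy flipped independently with probability $\varepsilon$.

The next center of a cluster $S$ is $\bar S$ in $k$-means. In \SM$(1)$ it is a string with independent coordinates and expectation $\bar S$; there is no blank and no threshold. In both algorithms, an empty cluster takes a uniformly random data point as its next center. Both use $k$-means++ seeding \cite{AV07}: the first seed is a uniform data point, and each later one is sampled with probability proportional to its squared Euclidean distance from the nearest earlier seed. \emph{Accuracy} is the fraction of points placed correctly under the best matching of clusters to classes.

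\begin{theorem}\label{thm:ccm}
For every $\varepsilon\in(0,1/2)$ there are $\delta,K,k_0>0$ for which the following holds. Fix $k\ge k_0$, and let $d\to\infty$ with $n\ge k^2\sqrt d$ and $\log n=o(d)$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\delta k}-o(1)$, the accuracy of $k$-means is at most $1-\delta$ at every iteration after the first.
\item[(ii)] With probability $1-o(1)$, the partition of \SM$(1)$ after $\lceil n^K\rceil$ iterations is planted.
\end{enumerate}
\end{theorem}

In this section, constants implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varepsilon$. Let $\theta=1-2\varepsilon$ and $L=\sqrt{d\log n}=o(d)$. By Hoeffding's inequality, with probability $1-o(1)$, all distinct points $x\in C_a$ and $y\in C_b$ satisfy
\[
\ip xy=\theta^2d\,\one[a=b]+O(L),\qquad\ip x{z_a}=\theta d+O(L).
\]
Let $Q_S(b)$ be the fraction of a set $S$ that lies in $C_b$. Averaging these estimates, for every nonempty $S$ and every $x\in C_b$,
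\begin{equation}\label{eq:gram}
\begin{aligned}
\ip x{\bar S}&=\theta^2d\,Q_S(b)+(1-\theta^2)d\,\one[x\in S]/|S|+O(L),\\
\|\bar S\|^2&=\theta^2d\,\|Q_S\|^2+(1-\theta^2)d/|S|+O(L).
\end{aligned}
\end{equation}

\subsection{The First Iteration}

Distinct points are at squared distance $2(1-\theta^2)d+o(d)$ within a class, and $2d+o(d)$ across classes. So, up to total variation distance $o(1)$, the seeds are chosen without looking at the data, as follows. Pick a class, with weight $1$ if it has no seed yet and weight $1-\theta^2$ otherwise, and then pick a uniform point of it. Condition on the classes $a_1,\dots,a_k$ of the seeds $y_1,\dots,y_k$. Let $U$ be the set of classes with no seed.

Let $F_{bj}$ be the fraction of $C_b$ that goes to $y_j$ in the first iteration, which is the same for both algorithms. Let $\Lambda$ be the positive definite matrix with unit diagonal and off-diagonal entries $\Lambda_{jl}=\theta^2\one[a_j=a_l]$. Given the codewords and seeds, the other points $x\in C_b$ are independent. For each of them, $(\ip x{y_j})_j$ is a sum of $d$ independent bounded vectors, with mean $(\theta\ip{z_b}{y_j})_j$ and covariance $(1-\theta^2)d(\Lambda+o(1))$.

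Apply the multivariate central limit theorem to this vector and to its mean, and the law of large numbers to the points of $C_b$. We find that $F$ converges in distribution to the following random matrix, where $Z\sim N(0,\Lambda)$.
\begin{itemize}
\item For $b\in U$, draw $G\sim N(0,\Lambda)$ and set $F_{bj}=\Pr_Z[\,j=\arg\max_l(\theta G_l+\sqrt{1-\theta^2}Z_l)\,]$.
\item For $b\notin U$, draw $G\sim N(0,\mathrm{Id})$ and set $F_{bj}=\Pr_Z[\,j=\arg\max_{l:a_l=b}(\theta G_l+Z_l)\,]$.
\end{itemize}
The rows of the limit are independent. Indeed, for $b\notin U$ the vector $G$ comes from the flips in the seeds of class $b$. For $b\in U$ it comes from $z_b$, which is independent of the seeds and of the other codewords.

The composition of cluster $j$ is $Q_j(b)=F_{bj}/\sum_{b'}F_{b'j}$. In the limit all column sums are positive, so the terms $d/|S|$ in \eqref{eq:gram} are $o(d)$ in probability. Thus, in the second iteration and up to errors $o(1)$, \SM$(1)$ sends a point of $C_b$ to a center maximizing $Q_j(b)$, and $k$-means sends it to a center minimizing
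\[
\mathrm{cost}(b,j)=\|Q_j\|^2-2Q_j(b).
\]
Events defined by strict inequalities between these quantities are open. By the portmanteau theorem, we may bound their probabilities from below in the limit, at a loss of $o(1)$.

\subsection{Failure of $k$-means}

\begin{proof}[Proof of Theorem~\ref{thm:ccm}(i)]
We say that an event is \emph{likely} if it has probability $1-e^{-\Omega(k)}$.

\paragraph{The seeds.} For some $\beta=\beta(\varepsilon)>0$, it is likely that for each $i\in\{0,1,2\}$ at least $\beta k$ classes have exactly $i$ seeds. To see this, let the classes receive seeds independently in continuous time, the first at rate $1$ and later ones at rate $1-\theta^2$, and stop at the $k^{\text{th}}$ seed. The total rate is between $(1-\theta^2)k$ and $k$, so it is likely that we stop in the interval $[1/2,\,2/(1-\theta^2)]$. Each class independently has a constant probability of receiving $i$ seeds before this interval and none during it. We fix seed classes with this property and work with the limit matrix $F$.

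\paragraph{The unseeded classes spread out.} Let $g_j=\sum_{b\in U}F_{bj}$. Then $\E g_j=|U|\Pr[j=\arg\max_lZ_l]$, which is the same for two centers seeded in the same class. We claim that $\E g_j\in[\beta/8,1/\beta]$ whenever class $a_j$ has at most two seeds. The upper bound holds because at least $\beta k$ centers are symmetric to $j$. For the lower bound, choose $y$ with $\Pr[Z_j>y]=1/(2k)$. With probability at least $1/(4k)$, we have $Z_j>y$ and $Z_l\le y$ for all $l$ with $a_l\ne a_j$. The maximizer is then a seed of class $a_j$, so by symmetry $\Pr[j=\arg\max_lZ_l]\ge1/(8k)$.

For $b\in U$, the quantity $\E\sum_jF_{bj}^2$ is the probability that two $N(0,\Lambda)$ vectors $W,W'$ with cross-covariance $\theta^2\Lambda$ have the same maximizer. Let $y^2=\frac{3+\theta^2}2\log k$. Each vector has at least $\beta k$ independent coordinates, so its maximum exceeds $y$ with probability tending to $1$ as $k\to\infty$. Also $\sum_j\Pr[W_j+W'_j\ge2y]\le ke^{-y^2/(1+\theta^2)}\to0$. Hence $\E\sum_jF_{bj}^2\to0$ as $k\to\infty$.

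Let $X=\sum_j\bigl(|g_j-\E g_j|+\sum_{b\in U}F_{bj}^2\bigr)$. Since $\operatorname{Var}g_j\le\sum_{b\in U}\E F_{bj}^2$, Cauchy--Schwarz gives $\E X/k\to0$. Changing one row of $F$ changes $X$ by at most $3$. So for any constant $\eta=\eta(\varepsilon)\in(0,\beta/16)$, the bounded differences inequality shows that $X\le\eta^3k$ is likely. In that event, all but $\eta k$ centers satisfy
\[
|g_j-\E g_j|\le\eta\qquad\text{and}\qquad\sum_{b\in U}F_{bj}^2\le\eta^2 .
\]
Call $j$ \emph{regular} if it satisfies these bounds and class $a_j$ has at most two seeds.

\paragraph{The second iteration.} Let $p_j=F_{a_jj}$ and $\omega_j=Q_j(a_j)=p_j/(p_j+g_j)$. For regular $j$ we have $g_j\in[\beta/16,2/\beta]$, and the other entries of $Q_j$ form a vector of norm $O(\eta)$. Hence
\begin{equation}\label{eq:cost}
\mathrm{cost}(b,j)=\omega_j^2-2\omega_j\one[b=a_j]+O(\eta).
\end{equation}
If moreover $p_j\ge1/4$, then $\omega_j\ge\omega_*:=\beta/(\beta+8)$.

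In a class with exactly two seeds $j,j'$, the share $p_j=1-p_{j'}$ has full support in $(0,1)$, and its law depends only on $\varepsilon$. These shares are independent across classes. So it is likely that $\Omega(k)$ such classes have a center with $p_j\in[1/4,1/3]$, and that $\Omega(k)$ have a center with $p_j\le\beta\omega_*/32$. These constants do not depend on $\eta$, which we now take small enough for the comparisons below.

Some center $j_0$ of the second kind is regular, and it has $\omega_{j_0}\le\omega_*/2$. By \eqref{eq:cost}, a regular center $j$ with $p_j\ge1/4$ is strictly worse than $j_0$ for every class other than $a_j$. This has two consequences.
\begin{itemize}
\item Suppose that $j,j'$ are the two seeds of a class, both regular, with $p_j\in[1/4,1/3]$. Since $|g_j-g_{j'}|\le2\eta$, we have $\omega_{j'}-\omega_j=\Omega(1)$. By \eqref{eq:cost}, $\mathrm{cost}(a_j,j)-\mathrm{cost}(a_j,j')\ge(\omega_{j'}-\omega_j)^2-O(\eta)>0$. So cluster $j$ becomes empty.
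\item Suppose that $j$ is regular and is the only seed of its class. Then $p_j=1$ and $\mathrm{cost}(a_j,j)<0$, while $\mathrm{cost}(a_j,l)=\|Q_l\|^2\ge0$ for $l\ne j$. So cluster $j$ becomes exactly $C_{a_j}$.
\end{itemize}
Thus, after the second iteration, $\Omega(k)$ clusters are empty, and there is a set $A$ of $\Omega(k)$ classes each of which is a cluster. The empty clusters now take random data points as centers. Except with probability $e^{-\Omega(k)}+o(1)$, these include $\Omega(k)$ distinct points from classes in $A$.

\paragraph{All later iterations.} We show by induction that each class in $A$ remains the union of one large cluster and some singleton clusters, and that any of its points that is ever a center stays a singleton. We use \eqref{eq:gram} throughout.

Let $x\in C_a$ with $a\in A$. If $x$ is itself a center, it goes to a center at distance zero. Otherwise, its squared distance to the mean of the large cluster is $(1-\theta^2)d+o(d)$. This is less than its squared distance $2(1-\theta^2)d+o(d)$ to any other point of $C_a$. It is also less than its squared distance to any mean of points outside $C_a$, which is at least $d-o(d)$. So $x$ goes to the large cluster.

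Let $x\in C_b$ with $b\notin A$. Some cluster $S$ contains at least $n/k^2$ points of $C_b$, and then $\|x-\bar S\|^2\le(1+\theta^2-2\theta^2/k^2)d+o(d)$. Every center formed from a class in $A$ is at squared distance at least $(1+\theta^2)d-o(d)$ from $x$. So $x$ joins no such center, which completes the induction.

At every iteration after the first, therefore, $\Omega(k)$ clusters have at most one point. Every other cluster contributes at most $n/k$ correctly placed points. The accuracy is thus $1-\Omega(1)$.
\end{proof}

\subsection{Success of \SM$(1)$}

\begin{proof}[Proof of Theorem~\ref{thm:ccm}(ii)]
We first claim that in the limit, each class $b$ almost surely has a unique maximizer of $Q_j(b)$. If $U$ is empty, then $F$ is a permutation matrix and this is clear. Otherwise, the sums $R_j=\sum_{b'\ne b}F_{b'j}$ are positive and independent of row $b$. A tie for the maximum between $j$ and $l$ requires $F_{bj},F_{bl}>0$ and $F_{bj}/F_{bl}=R_j/R_l$. The left side is strictly increasing in $G_j$, which has a density given the other coordinates of $G$. So ties have probability zero. Hence, with probability $1-o(1)$, the second iteration sends each class wholly to one center.

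Call a partition \emph{tidy} if every cluster is a subset of a class or a union of classes. Call a class \emph{isolated} if it is a union of clusters. Consider a step from a tidy partition, treating a center placed at a data point $y$ as the rounding of the set $\{y\}$. By \eqref{eq:gram}, for $x\in C_a$ and a center $c$ rounded from a set $S$, the expectation of $\ip xc$ is
\begin{itemize}
\item at least $\theta^2d-O(L)$, if $S\subseteq C_a$;
\item between $\theta^2d/k-o(d)$ and $\theta^2d/2+o(d)$, if $S$ strictly contains $C_a$;
\item $O(L)$, if $S$ is disjoint from $C_a$.
\end{itemize}
By Hoeffding's inequality, the following therefore hold except with probability $nke^{-\Omega(d/k^2)}$: the next partition is tidy, isolated classes stay isolated, and any class in which an empty cluster placed its center becomes isolated. Over $\lceil n^K\rceil$ iterations, the exceptions have total probability $o(1)$.

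If all $k$ classes are isolated, the partition is planted. Suppose that they are not. If some cluster is empty, its new center isolates a further class with probability at least $1/k$. If no cluster is empty, then by counting, some isolated class $C_a$ contains at least two clusters. Let $S$ be the largest of them and let $S'$ be another. We show that $S$ loses all of its points with probability $n^{-O(1)}$.

We have $|S|\ge n/k^2\ge\sqrt d$. So $\ip x{\bar S}=\theta^2d+O(L)$ for all $x\in C_a$, and $\|\bar S-\theta z_a\|^2=o(d)$. The latter gives $\sum_i|\bar S_i^2-\theta^2|=o(d)$. Let $\lambda=K_3L/d$ for a large constant $K_3=K_3(\varepsilon)$. Tilt the center $c$ of $S$ so that its coordinates are independent with means
\[
\bar S_i-\lambda(z_a)_i(1-\bar S_i^2).
\]
These lie in $[-1,1]$ because $\lambda=o(1)$. For each $x\in C_a$, the tilt lowers $\E\ip xc$ by
\[
\lambda\sum_ix_i(z_a)_i(1-\bar S_i^2)=K_3\bigl(\theta(1-\theta^2)+o(1)\bigr)L .
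\]
For large $K_3$, Hoeffding's inequality and a union bound show that, with tilted probability at least $1/2$, every point of $C_a$ strictly prefers the center of $S'$ to $c$. The $\chi^2$-divergence in coordinate $i$ is $\lambda^2(1-\bar S_i^2)\le\lambda^2$. As in \eqref{eq:tilt}, the true probability of this event is at least $\frac14e^{-\lambda^2d}=\frac14n^{-K_3^2}$. Points of other classes do not join $c$, apart from the exceptions already counted. So its cluster becomes empty.

Thus, until the partition is planted, each pair of iterations isolates a further class with probability at least $n^{-K_3^2}/(5k)$. At most $k$ such successes are needed, so $K=K_3^2+1$ suffices.
\end{proof}

\begin{remark}\label{rem:fixed}
The rule for starved clusters in Algorithm~\ref{alg} would not by itself make $k$-means converge from all seeds. In the setting above, let $k\ge3$ and $n\ge kd^3$. Merge $C_1$ with $C_2$, split $C_3$ according to its first coordinate, and keep the other classes. With high probability, the means of the two parts of $C_3$ differ by $O(\sqrt{\log d}/d^{3/2})$ in every other coordinate. These coordinates contribute $o(1)$ to the difference of the two squared distances, while the first contributes $4$. Together with \eqref{eq:gram}, this shows that the partition is a fixed point of $k$-means. Its clusters all have at least $\varepsilon n/(2k)$ points, so for small $\alpha$ none is ever starved.
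\end{remark}

\section{Conclusion}

We showed that \SM, with spherical rounding and a simple rule for starved clusters, reaches the planted partition of every sufficiently separated latent class model from every choice of seeds. We also separated \SM$(1)$ from $k$-means in the corrupted codewords model. The exponents in our bounds are large and have not been optimized, and we have not tested spherical rounding on real data.

Several questions remain. The rounding noise has order $\sqrt d$, which suggests that a squared separation of about $\sqrt{d\log n}$ should suffice, whereas our proof needs $d^{1-c}$ for a small constant $c$. It would also be interesting to bring the number of iterations close to linear in $k$, and to remove the dependence of the exponent on the alphabet size. Finally, Theorem~\ref{thm:ccm} takes the dimension large compared with $k$, and we do not know whether it holds when $d$ is polylogarithmic in $k$.

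\end{document}
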